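\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{lema}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Er}{\mathcal E_r}
\newcommand{\Uad}{U_{\rm ad}}
\newcommand{\Om}{\overline\Omega}

\title{Two-sided error bounds for a POD approximation of infinite horizon control problems based on time derivatives of shifted trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the approximation of infinite horizon control problems by dynamic programming and proper orthogonal decomposition (POD). We assume that the data are Lipschitz continuous with bounded second differences in the state, that there is a compact invariant set, and that the discount rate exceeds twice the one-sided Lipschitz constant of the dynamics. We introduce a monotone semi-Lagrangian method in which the reduced variable is the state minus a small multiple of the adjoint state. For a small time step $h$ and mesh size $k$, its error is $O(h+k)$ plus a POD term. This term is the minimum over the controls of the excess cost plus the \emph{squared} projection error of the shifted trajectory and its time derivative. On the invariant set, and for every subspace, a multiple of the same term bounds the error from below, up to $O(h+k)$. The computed feedback, applied to the full system, satisfies the upper bound too. No regularity of the controls and no convexity are needed. The bound of de Frutos, Garc\'{\i}a-Archilla and Novo is linear in the projection errors, and an example shows that its term $O(h+k)$ fails for their scheme. The price of the new method is a strongly concave maximization in the full space for each evaluation of the running cost.
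\end{abstract}

\section{Introduction}

This paper deals with the computation of value functions and feedback controls for discounted problems with many state variables. The value function solves a Hamilton-Jacobi-Bellman (HJB) equation, and a mesh for this equation is affordable only in low dimension. One remedy is to place the mesh in a subspace of small dimension $r$ obtained by POD.

Alla, Falcone and Volkwein \cite{AFV} analysed this approach and obtained bounds containing the quotient $k/h$ of the mesh size and the time step. De Frutos, Garc\'{\i}a-Archilla and Novo \cite{FGN} use snapshots of time derivatives, following \cite{GJN} (see \cite{KV,Koc} for difference quotients). Their main result \cite[Theorem 4]{FGN}, recalled in \eqref{old} below, bounds the error by $C(h+k)$ plus three projection errors. It assumes a Lipschitz continuous optimal control and a discount rate that grows linearly with $r$. The projection errors appear to the first power, which corresponds to the square root of the tail of the POD eigenvalues. One of them is taken along the optimal control of the reduced problem, and that control depends on the subspace. Bounds for the computed controls are left open \cite[Remark 7]{FGN}.

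The term $C(h+k)$ comes from \cite{FN}, whose approach has been carried over to finite horizons in \cite{AM,FN2}. It does not hold in the generality stated in \cite{FN,FGN}. In Section~\ref{ex1} all the hypotheses of \cite{FGN} are satisfied and the error is at least $c\sqrt k$, so the scheme has to be modified. The time discretization alone is of first order under semiconcavity \cite{CDI}, whereas the classical order for monotone schemes is $1/2$ \cite{CL}. First order bounds for a minimum time problem under further regularity assumptions are given in \cite{AL}, and $L^p$ bounds for convex Hamiltonians in \cite{BC}.

We reduce the \emph{shifted trajectory} $\xi=y-\sigma p$, where $y$ is the state, $p$ is the adjoint state and $\sigma>0$ is fixed. A semi-Lagrangian scheme in the POD space gives nodal values, and the approximation $\tilde v$ of the value function $v$ is a minimum of truncated paraboloids centred at the nodes. Let $P^r$ be the projection onto the POD space, let $J$ be the cost, and set
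\begin{equation}\label{E}
\Er(y_0)=\inf_u\left\{J(y_0,u)-v(y_0)+\|(I-P^r)\xi\|_\lambda^2\right\}.
\end{equation}
The norm $\|\cdot\|_\lambda$ measures the initial value and the time derivative. Under hypotheses (H1)--(H4) below, and for small $h$ and $k$, Theorem~\ref{main} states that
$$
c\,\Er(y_0)-C(h+k)\le\tilde v(y_0)-v(y_0)\le C\left(\Er(y_0)+h+k\right)
$$
on the invariant set. The upper bound also holds for the excess cost of the computed feedback in the full system. Thus the projection error is squared, a single optimal or nearly optimal trajectory of the original problem suffices, and the POD term is sharp for this method on every problem of the class. The controls are merely measurable and the condition on the discount rate does not involve $r$. In Theorem~\ref{tail} we obtain bounds with the tail of the eigenvalues of the shifted snapshots in place of a square root. In Theorem~\ref{gal} we show that, if the Galerkin model of \cite{FGN} is kept and has a compact invariant set, the new scheme satisfies the estimate stated there.

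Several ingredients are known. Value functions are represented by envelopes of paraboloids in the max-plus methods of Fleming and McEneaney \cite{FM} and of Akian, Gaubert and Lakhoua \cite{AGL}. The latter prove an error $O(h+k/h)$ for a finite horizon, and second order approximation by such envelopes is studied in \cite{GMQ}. The map $y\mapsto y-\sigma p$ underlies the regularization of Lasry and Lions \cite{LL}. A shear of the momentum, rather than the position, is used in \cite{BM} to uncover hidden convexity. Our feedback is a form of the aiming constructions of \cite{KS,CLSS}, and we view the scheme as a controlled Markov chain as in \cite{KD}. Adjoint snapshots are used in \cite{HV}, and the use of adjoints to get quadratic errors in cost functionals is classical \cite{BR}. What we have not found in the literature is the dynamic programming problem for $\xi$ in a subspace, and the two-sided estimate to which it leads.

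Section 2 contains the hypotheses and the bound of \cite{FGN}. Section 3 describes the method and analyses its error. Section 4 compares the two methods on three examples that can be worked out by hand, and Section 5 gives the conclusions.

\section{Model problem and the standard scheme}

Let $(\cdot,\cdot)$ be an inner product in $\R^n$ with norm $\|\cdot\|$. Gradients and adjoints refer to this product. Let $\Uad\subset\R^m$ be compact and let $f:\R^n\times\Uad\to\R^n$ and $g:\R^n\times\Uad\to\R$ be continuous. A control is a measurable function $u:[0,\infty)\to\Uad$. For $\lambda>0$ we consider
$$
\dot y=f(y,u),\quad y(0)=y_0,\qquad J(y_0,u)=\int_0^\infty e^{-\lambda t}g(y(t),u(t))\,dt,
$$
and $v(y_0)=\inf_uJ(y_0,u)$. We assume the following for all $y,z\in\R^n$ and $u\in\Uad$.
\begin{itemize}
\item[(H1)] There are $L_f,L_g>0$ with
$$\|f(y,u)-f(z,u)\|\le L_f\|y-z\|,\qquad |g(y,u)-g(z,u)|\le L_g\|y-z\|.$$
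\item[(H2)] There are $C_f,C_g\ge0$ with
\begin{align*}
\|f(y+z,u)-2f(y,u)+f(y-z,u)\|&\le C_f\|z\|^2,\\
|g(y+z,u)-2g(y,u)+g(y-z,u)|&\le C_g\|z\|^2.
\end{align*}
\item[(H3)] There is a compact set $\Om$ that no trajectory starting in it can leave, and $\|f\|\le M_f$ on $\Om\times\Uad$.
\item[(H4)] There is $\mu\le L_f$ with $(f(y,u)-f(z,u),y-z)\le\mu\|y-z\|^2$ and
$$\gamma:=\lambda-2\mu>0.$$
\end{itemize}
Hypotheses (H1) and (H2) are among those of \cite[Theorem 4]{FGN}, and (H3) follows from the inward pointing condition assumed there. Hypothesis (H4) holds if $\lambda>2L_f$, and for every $\lambda>0$ if one can take $\mu\le0$.

By (H2), the derivatives $f_y$ and $\nabla g$ with respect to the state exist and are Lipschitz continuous in $y$, with constants $C_f$ and $C_g$ (see \cite[Section 3.3]{CS}). Since $\lambda>\mu$, Gronwall's lemma shows that $v$ is Lipschitz continuous with constant
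$$R=\frac{L_g}{\lambda-\mu}.$$

Let $V^r\subset\R^n$ be a subspace of dimension $r$ and $P^r$ the orthogonal projection onto it. The method of \cite{AFV,FGN} uses the Galerkin problem, with dynamics $P^rf$ and running cost $g$ on $V^r$. We call its value function $v^r$. It is approximated by the continuous piecewise affine function that satisfies
\begin{equation}\label{std}
v^r_{h,k}(x_i)=\min_{u\in\Uad}\left\{(1-\lambda h)v^r_{h,k}(x_i+hP^rf(x_i,u))+hg(x_i,u)\right\}
\end{equation}
at the nodes $x_i$ of a mesh in $V^r$. Suppose that $\lambda>L_f$ and that the original and the Galerkin problems have optimal controls $u^1$ and $u^2$ from $P^ry_0$. Let $y^1,y^2$ be the trajectories of the original system from $P^ry_0$ with these controls. Then \cite[Lemma 4]{FGN} gives
\begin{equation}\label{Delta}
\begin{split}
&|v(P^ry_0)-v^r(P^ry_0)|\le\Delta_r,\\
&\Delta_r:=L_g\sum_{l=1}^2\int_0^\infty te^{(L_f-\lambda)t}\max_{s\le t}\|(I-P^r)f(y^l(s),u^l(s))\|\,dt.
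\end{split}
\end{equation}
The statement of \cite[Theorem 4]{FGN} is that, if moreover $u^2$ is Lipschitz continuous and $\lambda>\max(2L_g,CrL_f)$,
\begin{equation}\label{old}
|v(y_0)-v^r_{h,k}(P^ry_0)|\le C(h+k)+\frac{L_g}{\lambda-L_f}\|y_0-P^ry_0\|+\Delta_r.
\end{equation}
We use \eqref{Delta} only in Theorem~\ref{gal}, and we do not use \eqref{old}.

\section{POD approximation based on time derivatives of shifted trajectories}

Throughout this section (H1)--(H4) hold, and $\sigma>0$ is a fixed number with
\begin{equation}\label{sigma}
\sigma(C_g+3RC_f)\le\gamma/2.
\end{equation}

\subsection{Shifted trajectories and the POD space}

Take $y_0\in\Om$ and any control $u$, and let $y(t)$ be the trajectory. The transition matrix $\Psi(s,t)$ of $\dot z=f_y(y,u)z$ has norm at most $e^{\mu(s-t)}$ for $s\ge t$. Hence the adjoint state
$$
p(t)=\int_t^\infty e^{-\lambda(s-t)}\Psi(s,t)^*\nabla g(y(s),u(s))\,ds
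$$
satisfies $\|p(t)\|\le R$ and, for almost every $t$,
\begin{equation}\label{adj}
\dot p=\lambda p-b,\qquad b=\nabla g(y,u)+f_y(y,u)^*p.
\end{equation}
The shifted trajectory of $(y_0,u)$ is $\xi=y-\sigma p$. It satisfies
\begin{equation}\label{xi}
\dot\xi=f(y,u)+\sigma(b-\lambda p),\qquad \|\dot\xi\|\le M:=M_f+\sigma\big(L_g+(L_f+\lambda)R\big).
\end{equation}

For a Lipschitz curve $\zeta:[0,\infty)\to\R^n$ we put
$$
\|\zeta\|_\lambda^2=\|\zeta(0)\|^2+\frac1\lambda\int_0^\infty e^{-\lambda t}\|\dot\zeta\|^2dt.
$$
This completes the definition \eqref{E} of $\Er$. Integration by parts gives
$$\lambda\int_0^\infty e^{-\lambda t}\|\zeta\|^2dt=\|\zeta(0)\|^2+2\int_0^\infty e^{-\lambda t}(\zeta,\dot\zeta)\,dt.$$
Since $2(\zeta,\dot\zeta)\le\frac\lambda2\|\zeta\|^2+\frac2\lambda\|\dot\zeta\|^2$, we obtain
\begin{equation}\label{hardy}
\lambda\int_0^\infty e^{-\lambda t}\|\zeta\|^2dt\le4\|\zeta\|_\lambda^2.
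\end{equation}

Given Lipschitz curves $\zeta^1,\dots,\zeta^S$, we define the correlation operator
$$
\mathcal Cz=\frac1S\sum_{l=1}^S\left[(\zeta^l(0),z)\,\zeta^l(0)+\frac1\lambda\int_0^\infty e^{-\lambda t}(\dot\zeta^l,z)\,\dot\zeta^l\,dt\right],
$$
with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$. The POD space of these curves is spanned by the first $r$ eigenvectors. For every subspace $V^r$ of dimension $r$,
\begin{equation}\label{pod}
\frac1S\sum_{l=1}^S\|(I-P^r)\zeta^l\|_\lambda^2=\operatorname{tr}\big((I-P^r)\mathcal C\big)\ge\sum_{j>r}\lambda_j,
\end{equation}
with equality for the POD space.

One may take for $\zeta^l$ the shifted trajectory $\xi^l$ of a chosen initial state and control. To work with finitely many snapshots at times $0=t_0<\dots<t_N$, take $\zeta^l(0)=\xi^l(0)$, $\dot\zeta^l=\dot\xi^l(t_j)$ on $(t_{j-1},t_j)$, and $\dot\zeta^l=0$ after $t_N$. Each trajectory then contributes one state and $N$ weighted time derivatives, the same number of snapshots as in \cite{FGN}.

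\subsection{The reduced control problem}

From now on $V^r$ is an arbitrary subspace of dimension $r$. For $x,a,q,z\in\R^n$ and $u\in\Uad$ we define
\begin{align*}
G(x,a,u)&=g(x+\sigma a,u)+(a,f(x+\sigma a,u))-\frac{\lambda\sigma}2\|a\|^2,\\
\ell(x,q,u)&=\max_{\|a\|\le3R}\{G(x,a,u)-(a,q)\},\\
\phi(z)&=\max_{\|a\|\le2R}\Big\{(a,z)-\frac\sigma2\|a\|^2\Big\}.
\end{align*}
The function $\phi$ is at most $\|z\|^2/(2\sigma)$, with equality if $\|z\|\le2\sigma R$. Its gradient is the projection of $z/\sigma$ onto the ball of radius $2R$, so it is Lipschitz continuous with constant $1/\sigma$. We also note that
\begin{equation}\label{gradG}
\nabla_aG(x,a,u)=f(y,u)+\sigma\big(\nabla g(y,u)+f_y(y,u)^*a-\lambda a\big),\quad y=x+\sigma a,
\end{equation}
so that \eqref{xi} reads $\dot\xi=\nabla_aG(\xi,p,u)$.

As motivation only, the formal substitution $y=x+\sigma\nabla w(x)$, $v(y)=w(x)+\frac\sigma2\|\nabla w(x)\|^2$ turns the HJB equation into $\lambda w=\min_uG(x,\nabla w,u)$. This is the equation of a problem with running cost $\ell$ in which the velocity $q$ is an additional control. Since the velocity is free, the state of this problem can be kept in $V^r$ without projecting the dynamics.

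Fix $\delta>0$. Let $\Om^r\subset V^r$ be a bounded convex polyhedron containing all points of $V^r$ within distance $\sigma R+2\delta$ of $P^r\Om$. No invariance is required of $\Om^r$. We take a conforming triangulation of $\Om^r$ with nodes $x_1,\dots,x_{n_s}$, and we let $k$ be the largest diameter of the spheres circumscribed to its simplices. On shape regular meshes $k$ is equivalent to the usual mesh diameter, and the two agree for the Kuhn triangulation of a Cartesian grid. We assume
\begin{equation}\label{hk}
0<hM\le\delta,\qquad k\le1,
\end{equation}
with no relation between $h$ and $k$. We write
$$\nu=M(Mh+k),\qquad Q_i=\{q\in V^r:\ \|q\|\le M,\ x_i+hq\in\Om^r\}.$$

The scheme seeks a continuous piecewise affine function $W$ on $\Om^r$ whose nodal values $W_i$ satisfy
\begin{equation}\label{scheme}
(1+\lambda h)W_i=\min_{u\in\Uad,\ q\in Q_i}\left\{W(x_i+hq)+h\ell(x_i,q,u)\right\}.
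\end{equation}
The associated fixed point map is monotone and contracts the maximum norm by the factor $1/(1+\lambda h)$. Hence $W$ exists and is unique. We fix a minimizing pair $(u_i,q_i)$ at each node. The approximation of the value function is
\begin{equation}\label{vt}
\tilde v(y)=\min_i\Phi_i(y),\qquad \Phi_i(y)=W_i+\phi(y-x_i).
\end{equation}

The feedback acts on the full system, with sampling time $\tau=\lambda^{-1}\log(1+\lambda h)$. At each time $j\tau$ we choose an index $i$ that attains the minimum in \eqref{vt} at the current state, and we apply $u_i$ until time $(j+1)\tau$. We denote the resulting control by $\tilde u_{y_0}$.

Constants $C$ depend only on $\lambda$, $\mu$, $L_f$, $L_g$, $C_f$, $C_g$, $M_f$, $\sigma$ and $\delta$. Constants $c_D,C_D>0$ may also depend on a bound $D$ for the distance between points of $\Om$ and points of $\Om^r$. None of them depends otherwise on $n$, $r$, $V^r$ or the mesh.

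\begin{lema}\label{mom}
Let $q\in Q_i$ and let $\pi_j$ be the barycentric coordinates of $x_i+hq$. Then
$$
\sum_j\pi_j(x_j-x_i)=hq,\qquad\sum_j\pi_j\|x_j-x_i\|^2\le h\nu.
$$
\end{lema}
\begin{proof}
The identity is clear. Let $\vartheta(z)=\sum_j\pi_j(z)\|x_j-z\|^2$, where $\pi_j(z)$ are the barycentric coordinates of $z$. On a simplex with circumcentre $o$ and circumradius $\varrho$ we have $\vartheta(z)=\varrho^2-\|z-o\|^2\ge0$, so $\|\nabla\vartheta\|\le2\varrho\le k$. Thus $\vartheta$ is $k$-Lipschitz on the convex set $\Om^r$, and it vanishes at the nodes. The second sum equals $\vartheta(x_i+hq)+h^2\|q\|^2$, which is at most $hkM+h^2M^2$.
\end{proof}

The next two lemmas bound $\ell$ from above and from below.

\begin{lema}\label{up}
Let $\xi\in\R^n$, $\|p\|\le3R$ and $u\in\Uad$. Put $y=\xi+\sigma p$, $b=\nabla g(y,u)+f_y(y,u)^*p$ and $F=\nabla_aG(\xi,p,u)$. Then, for all $\eta,q\in\R^n$,
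$$
\ell(\xi+\eta,q,u)\le G(\xi,p,u)-(p,q)+(b,\eta)+\frac1{\gamma\sigma}\big(\|F-q\|+(L_f+\gamma)\|\eta\|\big)^2.
$$
Moreover, $G(\xi,\cdot,u)$ is strongly concave on the ball of radius $3R$.
\end{lema}
\begin{proof}
We omit the argument $u$ and write $a=p+d/\sigma$, so that $\xi+\eta+\sigma a=y+\eta+d$. By (H2) and \eqref{sigma},
$$
g(y+\eta+d)+(p,f(y+\eta+d))\le g(y)+(p,f(y))+(b,\eta+d)+\frac\gamma{4\sigma}\|\eta+d\|^2.
$$
By (H1) and (H4),
$$(d,f(y+\eta+d))\le(d,f(y))+L_f\|d\|\|\eta\|+\mu\|d\|^2.$$
We insert both bounds in the definition of $G$, expand $\|a\|^2$ and use $F=f(y)+\sigma(b-\lambda p)$. This gives
\begin{align*}
G(\xi+\eta,a)\le{}&G(\xi,p)+(b,\eta)\\
&+\frac1\sigma\left[(d,F)+\Big(L_f+\frac\gamma2\Big)\|d\|\|\eta\|+\frac\gamma4\|\eta\|^2-\frac\gamma4\|d\|^2\right].
\end{align*}
The case $\eta=0$ is the strong concavity. In general, we subtract $(a,q)=(p,q)+(d,q)/\sigma$ and maximize in $d$. With $A=\|F-q\|+(L_f+\gamma/2)\|\eta\|$, the bracket minus $(d,q)$ is at most
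$$\frac{A^2}\gamma+\frac\gamma4\|\eta\|^2\le\frac1\gamma\Big(A+\frac\gamma2\|\eta\|\Big)^2.\qedhere$$
\end{proof}

\begin{lema}\label{low}
Let $y\in\Om$, $x\in\Om^r$, $\|q\|\le M$ and $u\in\Uad$, and put
$$
\rho(y,x,q,u)=f(y,u)-q+\sigma\nabla g(y,u)+\big(f_y(y,u)^*-\lambda\big)(y-x).
$$
Then
$$
g(y,u)+(\nabla\phi(y-x),f(y,u)-q)-\lambda\phi(y-x)+c_D\|\rho\|^2\le\ell(x,q,u).
$$
\end{lema}
\begin{proof}
Let $a=\nabla\phi(y-x)$, $\bar y=x+\sigma a$ and $s=\|y-\bar y\|\le D$. Either $s=0$, or $\|a\|=2R$ and $y-\bar y=sa/(2R)$. In both cases $\phi(y-x)=\frac\sigma2\|a\|^2+2Rs$. By (H1) and (H4),
\begin{equation}\label{gap1}
g(y,u)+(a,f(y,u)-q)-\lambda\phi(y-x)\le G(x,a,u)-(a,q)-L_gs,
\end{equation}
because $L_g+2R\mu-2R\lambda=-L_g$.

Let $\bar\rho=\rho(\bar y,x,q,u)=\nabla_aG(x,a,u)-q$ and $\Lambda_1=2L_f+\lambda+\gamma/2$. From (H1), (H2) and \eqref{sigma} we get $\|\rho-\bar\rho\|\le\Lambda_1s$. In the same way, $\nabla_aG(x,\cdot,u)$ is $\sigma\Lambda_1$-Lipschitz on the ball of radius $3R$. We also have
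$$\|\bar\rho\|\le\Lambda_2:=2M+(L_f+\lambda+\Lambda_1)D.$$
For $t=\min\{R/\Lambda_2,1/(\sigma\Lambda_1)\}$, the point $a+t\bar\rho$ lies in that ball. Using it in the definition of $\ell$ gives
\begin{equation}\label{gap2}
\ell(x,q,u)\ge G(x,a,u)-(a,q)+\frac t2\|\bar\rho\|^2.
\end{equation}
The lemma follows from \eqref{gap1} and \eqref{gap2}, since $s\ge s^2/D$ and $\|\rho\|^2\le2\|\bar\rho\|^2+2\Lambda_1^2s^2$.
\end{proof}

\begin{remark}
The scheme has one unknown per node of an $r$-dimensional mesh, like \eqref{std}, but each update costs more. An evaluation of $\ell$ is a smooth, strongly concave maximization over a ball of $\R^n$, for which the projected gradient method converges linearly. Since $\ell$ is convex in $q$, the minimization in $q$ for fixed $u$ is a convex problem on each simplex within distance $hM$ of $x_i$. As in \cite{FGN}, we analyse the scheme with exact optimization.
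\end{remark}

\subsection{Error analysis}

We first bound $\tilde v$ from above by the cost of an arbitrary control. Let
$$
\Lambda=L_f+\gamma+\frac{2M}\delta,\qquad K=\frac{4\Lambda^2}{\lambda\gamma\sigma}.
$$
Since $\gamma\le\Lambda$ and $\lambda\le2\Lambda$, we have $K\sigma\ge1$ and $\lambda/\gamma\le K\sigma$.

\begin{lema}\label{upper}
For every $y_0\in\Om$ and every control $u$, with shifted trajectory $\xi$,
$$
\tilde v(y_0)\le J(y_0,u)+K\left(\frac\nu{2\lambda}+k^2+8\|(I-P^r)\xi\|_\lambda^2\right).
$$
\end{lema}
\begin{proof}
Let $e=(I-P^r)\xi$. For each node put
$$\eta_i=x_i-\xi(t),\qquad\theta_i=x_i-P^r\xi(t),$$
so that $\eta_i=\theta_i-e$, and define
$$
m_i(t)=W_i-(p,\eta_i)+\frac\sigma2\|p\|^2-\frac K2\|\theta_i\|^2,\qquad m(t)=\max_im_i(t).
$$
These functions are bounded and Lipschitz continuous. Fix $t>0$ at which they are all differentiable and \eqref{adj} and \eqref{xi} hold. Let $i$ attain the maximum, so that $\dot m=\dot m_i$ at $t$. From \eqref{adj} and $\dot\xi+\sigma\dot p=f(y,u)$ we get
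\begin{equation}\label{m1}
\begin{split}
\lambda m-\dot m={}&\lambda W_i+\frac{\lambda\sigma}2\|p\|^2-(b,\eta_i)-(p,f(y,u))\\
&-\frac{\lambda K}2\|\theta_i\|^2-K(\theta_i,P^r\dot\xi).
\end{split}
\end{equation}
The inequalities $m_j\le m_i$ say that
$$W_j-W_i\le(p+K\theta_i,x_j-x_i)+\frac K2\|x_j-x_i\|^2.$$
Hence \eqref{scheme} and Lemma~\ref{mom} give, for every $q\in Q_i$,
\begin{equation}\label{m2}
\lambda W_i\le(p+K\theta_i,q)+\frac{K\nu}2+\ell(x_i,q,u(t)).
\end{equation}

We now choose $q$. The ball in $V^r$ with centre $P^r\xi(t)$ and radius $2\delta$ lies in $\Om^r$. If $\|\theta_i\|\le\delta$ we take $q=P^r\dot\xi$, and then $x_i+hq$ is in that ball by \eqref{hk}. Otherwise we take $q=-M\theta_i/\|\theta_i\|$, and then $x_i+hq$ is on the segment from $x_i$ to $P^r\xi$. In both cases $q\in Q_i$ and
$$
(\theta_i,q-P^r\dot\xi)\le0,\qquad\|q-P^r\dot\xi\|\le\frac{2M}\delta\|\theta_i\|.
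$$

We insert \eqref{m2} in \eqref{m1} and apply Lemma~\ref{up} with $F=\dot\xi$ and $\eta=\eta_i$. All the terms containing $p$ and $b$ cancel, and we obtain
\begin{align*}
\lambda m-\dot m&\le g(y,u)+\frac{K\nu}2-\frac{\lambda K}2\|\theta_i\|^2+\frac1{\gamma\sigma}\big(\Lambda\|\theta_i\|+\|\dot e\|+\Lambda\|e\|\big)^2\\
&\le g(y,u)+\frac{K\nu}2+\frac4{\gamma\sigma}\big(\|\dot e\|^2+\Lambda^2\|e\|^2\big).
\end{align*}
The second line uses $\lambda K/2=2\Lambda^2/(\gamma\sigma)$. Multiplying by $e^{-\lambda t}$, integrating and using \eqref{hardy}, we find
$$
m(0)\le J(y_0,u)+\frac{K\nu}{2\lambda}+\frac{4K}\lambda\int_0^\infty e^{-\lambda t}\|\dot e\|^2dt+4K\|e\|_\lambda^2.
$$

Finally, take a node $x_j$ with $\|\theta_j\|\le k$ at $t=0$. Since $y_0-x_j=\sigma p(0)-\eta_j$ and $\|\eta_j\|^2=\|\theta_j\|^2+\|e(0)\|^2$,
$$
\tilde v(y_0)\le W_j+\frac{\|y_0-x_j\|^2}{2\sigma}=m_j(0)+\frac K2\|\theta_j\|^2+\frac{\|\eta_j\|^2}{2\sigma}\le m(0)+Kk^2+K\|e(0)\|^2.
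$$
The last two displays prove the lemma.
\end{proof}

The bounds from below rest on a single inequality. Let $\pi_{ij}$ be the barycentric coordinates of $x_i+hq_i$, and set
$$\overline\Phi_i=\sum_j\pi_{ij}\Phi_j,\qquad\rho_i(y)=\rho(y,x_i,q_i,u_i).$$
By \eqref{scheme}, $h^{-1}\sum_j\pi_{ij}(W_j-W_i)=\lambda W_i-\ell(x_i,q_i,u_i)$. By Lemma~\ref{mom} and the Lipschitz continuity of $\nabla\phi$,
$$
\frac1h\sum_j\pi_{ij}\big(\phi(y-x_j)-\phi(y-x_i)\big)\le-(\nabla\phi(y-x_i),q_i)+\frac\nu{2\sigma}.
$$
Adding these relations and applying Lemma~\ref{low}, we get for all $i$ and all $y\in\Om$
\begin{equation}\label{key}
g(y,u_i)+(\nabla\Phi_i,f(y,u_i))+\frac{\overline\Phi_i-\Phi_i}h-\lambda\Phi_i+c_D\|\rho_i(y)\|^2\le\frac\nu{2\sigma}.
\end{equation}

\begin{lema}\label{feed}
For every $y_0\in\Om$,
$$v(y_0)\le J(y_0,\tilde u_{y_0})\le\tilde v(y_0)+\frac{3\nu}{2\lambda\sigma}.$$
\end{lema}
\begin{proof}
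The first inequality follows from the definition of $v$. Let $i$ be the index chosen at time $0$ and $y(t)$ the closed loop trajectory. The function $\alpha(t)=(e^{\lambda t}-1)/(\lambda h)$ increases from $0$ to $1$ on $[0,\tau]$ and satisfies $\dot\alpha-\lambda\alpha=1/h$. Put
$$\psi(t)=(1-\alpha(t))\Phi_i(y(t))+\alpha(t)\overline\Phi_i(y(t)).$$
By \eqref{key},
$$
g(y,u_i)+\dot\psi-\lambda\psi\le\frac\nu{2\sigma}+\alpha\,(\nabla\overline\Phi_i-\nabla\Phi_i,f(y,u_i))\le\frac{3\nu}{2\sigma}.
$$
In the last step we used $\|\nabla\overline\Phi_i-\nabla\Phi_i\|\le\sqrt{h\nu}/\sigma$, which follows from Lemma~\ref{mom}, and $M_f\sqrt h\le\sqrt\nu$. Now $\psi(0)=\tilde v(y_0)$ and $\psi(\tau)\ge\tilde v(y(\tau))$. Therefore
$$
\int_0^\tau e^{-\lambda t}g(y,u_i)\,dt+e^{-\lambda\tau}\tilde v(y(\tau))\le\tilde v(y_0)+\frac{3\nu}{2\sigma}\int_0^\tau e^{-\lambda t}dt.
$$
We apply this on each sampling interval and add, using that $\tilde v$ is bounded on $\Om$.
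\end{proof}

The residual $\rho$ was discarded in the last proof. We now use it to recover the projection error.

\begin{lema}\label{lower}
For every $y_0\in\Om$,
$$\Er(y_0)\le C_D\left(\tilde v(y_0)-v(y_0)+\frac\nu{2\lambda\sigma}\right)+C\nu.$$
\end{lema}
\begin{proof}
Let $\iota(t)$ be the following Markov chain on the indices of the nodes. It starts at an index that attains the minimum in \eqref{vt} at $y_0$. At the times of a Poisson process of rate $1/h$, it moves from $i$ to $j$ with probability $\pi_{ij}$. Let $u(t)=u_{\iota(t)}$, let $y(t)$ be the trajectory from $y_0$ with this random control, and let $\rho(t)=\rho_{\iota(t)}(y(t))$.

The process $(y,\iota)$ is piecewise deterministic, and its generator applied to $\Phi_i(y)$ gives the second and third terms of \eqref{key}. Dynkin's formula \cite{Davis} for the bounded process $e^{-\lambda t}\Phi_{\iota(t)}(y(t))$ yields
\begin{equation}\label{dynkin}
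\E\left[J(y_0,u)-v(y_0)+c_D\int_0^\infty e^{-\lambda t}\|\rho\|^2dt\right]\le\tilde v(y_0)-v(y_0)+\frac\nu{2\lambda\sigma}.
\end{equation}
Define
$$z(t)=x_{\iota(0)}+\int_0^tq_{\iota(s)}\,ds\in V^r,\qquad Z(t)=x_{\iota(t)}-z(t).$$
By Lemma~\ref{mom}, $Z$ is a martingale with $\E\|Z(t)\|^2\le\nu t$.

We now argue on a fixed sample path. Let $p$ and $\xi$ be the adjoint state and the shifted trajectory of $(y_0,u)$, and let $\eta=z-\xi$. Then $y-x_{\iota}=\sigma p-\eta-Z$. Comparing the definition of $\rho$ with \eqref{xi}, we obtain
\begin{equation}\label{eta}
\dot\eta=(\lambda-f_y^*)\eta+\chi,\qquad\chi=-\rho+(\lambda-f_y^*)Z,
\end{equation}
where $f_y=f_y(y,u)$. Hypothesis (H4) gives $(f_y^*\eta,\eta)\le\mu\|\eta\|^2$, and so
$$
\frac d{dt}\left(e^{-\lambda t}\|\eta\|^2\right)\ge e^{-\lambda t}\left(\gamma\|\eta\|^2+2(\chi,\eta)\right)\ge e^{-\lambda t}\left(\frac\gamma2\|\eta\|^2-\frac2\gamma\|\chi\|^2\right).
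$$
As $\eta$ grows at most linearly, integration gives
$$
\|\eta(0)\|^2+\frac\gamma2\int_0^\infty e^{-\lambda t}\|\eta\|^2dt\le\frac2\gamma\int_0^\infty e^{-\lambda t}\|\chi\|^2dt.
$$
Going back to \eqref{eta} to bound $\dot\eta$, we get
$$\|\eta\|_\lambda^2\le C\int_0^\infty e^{-\lambda t}\left(\|\rho\|^2+\|Z\|^2\right)dt.$$
Since $z(t)\in V^r$, we have $\|(I-P^r)\xi\|_\lambda\le\|\eta\|_\lambda$. Thus, on almost every path,
$$
\Er(y_0)\le J(y_0,u)-v(y_0)+C\int_0^\infty e^{-\lambda t}\left(\|\rho\|^2+\|Z\|^2\right)dt.
$$
We take expectations and use \eqref{dynkin} together with $J(y_0,u)\ge v(y_0)$.
\end{proof}

We can now prove the main result.

\begin{Theorem}\label{main}
Assume {\rm(H1)--(H4)}, \eqref{sigma} and \eqref{hk}. Let $V^r$ be any subspace of $\R^n$ of dimension $r$, and let $\tilde v$ and $\tilde u_{y_0}$ be the approximation and the feedback of Section 3.2. Then, for every $y_0\in\Om$,
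\begin{align}
|\tilde v(y_0)-v(y_0)|&\le C\big(h+k+\Er(y_0)\big),\label{t1}\\
0\le J(y_0,\tilde u_{y_0})-v(y_0)&\le C\big(h+k+\Er(y_0)\big),\label{t2}\\
\tilde v(y_0)-v(y_0)&\ge c_D\,\Er(y_0)-C_D(h+k).\label{t3}
\end{align}
In particular, if an optimal control exists and $\xi$ is its shifted trajectory, \eqref{t1} and \eqref{t2} hold with $\|(I-P^r)\xi\|_\lambda^2$ in place of $\Er(y_0)$.
\end{Theorem}
\begin{proof}
We have $\nu+k^2\le C(h+k)$. Subtracting $v(y_0)$ in Lemma~\ref{upper} and taking the infimum over $u$ gives $\tilde v(y_0)-v(y_0)\le C(h+k+\Er(y_0))$. Together with Lemma~\ref{feed}, this proves \eqref{t1} and \eqref{t2}. Inequality \eqref{t3} follows from Lemma~\ref{lower}.
\end{proof}

\begin{remark}
By Lemma~\ref{feed}, $\tilde v+3\nu/(2\lambda\sigma)$ is a computable upper bound for the value and for the closed loop cost, however poor the subspace is. By \eqref{t3}, the time derivatives in $\|\cdot\|_\lambda$ belong to the error of the method and not just to its analysis. Regarding \cite[Remark 7]{FGN}, note that \eqref{t2} bounds the cost of the computed control. It does not bound its distance to an optimal control, which need not exist or be unique under our hypotheses.
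\end{remark}
\medskip

We next express the POD term through the eigenvalues.

\begin{Theorem}\label{tail}
Let the hypotheses of Theorem~\ref{main} hold.

{\rm(a)} Let $V^r$ be the POD space of $\zeta^1,\dots,\zeta^S$. For every $y_0\in\Om$ and every control $u$, with shifted trajectory $\xi$, the errors in \eqref{t1} and \eqref{t2} are at most
$$
C\Big(h+k+J(y_0,u)-v(y_0)+\min_l\|\xi-\zeta^l\|_\lambda^2+S\sum_{j>r}\lambda_j\Big).
$$

{\rm(b)} Fix $y_0^1,\dots,y_0^S\in\Om$. For controls $\mathbf u=(u^1,\dots,u^S)$, let $\lambda_j(\mathbf u)$ be the POD eigenvalues of the shifted trajectories of the pairs $(y_0^l,u^l)$, and put
$$
T_r(\mathbf u)=\frac1S\sum_l\big(J(y_0^l,u^l)-v(y_0^l)\big)+\sum_{j>r}\lambda_j(\mathbf u).
$$
If $V^r$ is the POD space of these trajectories, then
$$
\frac1S\sum_l|\tilde v(y_0^l)-v(y_0^l)|\le C\big(h+k+T_r(\mathbf u)\big).
$$
If $V^r$ is any subspace of dimension $r$, the same mean error is at least $c_D\inf_{\mathbf u}T_r(\mathbf u)-C_D(h+k)$.
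\end{Theorem}
\begin{proof}
For every $l$, equality in \eqref{pod} gives
$$\|(I-P^r)\xi\|_\lambda^2\le2\|\xi-\zeta^l\|_\lambda^2+2S\sum_{j>r}\lambda_j,$$
and (a) follows from Theorem~\ref{main}. For (b), \eqref{pod} shows that the mean of $\Er(y_0^l)$ is at most $T_r(\mathbf u)$ for the POD space, and at least $\inf_{\mathbf u}T_r(\mathbf u)$ for any space. We then average \eqref{t1} and \eqref{t3}.
\end{proof}

\begin{remark}
Part (a) corresponds to \cite[Lemmas 5 and 6]{FGN}. Here the distance to the snapshots is squared and the tail carries no square root. By part (b), if $\mathbf u$ nearly minimizes $T_r$, no other subspace of the same dimension improves the mean error of our method by more than a constant factor, up to $O(h+k)$. The eigenvalues are those of the shifted snapshots, and they can be larger or smaller than those in \cite{FGN}.
\end{remark}
\medskip

The scheme can also be applied to the Galerkin model, with the snapshots of \cite{FGN}. All maximizations then take place in dimension $r$.

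\begin{Theorem}\label{gal}
Assume {\rm(H1)--(H4)}, \eqref{sigma} and \eqref{hk}. Suppose that the Galerkin system has a compact invariant set in $V^r$ that contains $P^r\Om$, and that $\|P^rf\|\le M_f$ on it. Let $\hat v$ be the approximation \eqref{scheme}--\eqref{vt} for the Galerkin problem with this invariant set, without further reduction. Then, for $y_0\in\Om$,
$$
|v(y_0)-\hat v(P^ry_0)|\le C(h+k)+R\|y_0-P^ry_0\|+|v(P^ry_0)-v^r(P^ry_0)|.
$$
If $\lambda>L_f$ and the optimal controls in \eqref{Delta} exist, the right-hand side is bounded by an expression of the form \eqref{old}.
\end{Theorem}
\begin{proof}
The data $P^rf$ and $g$ satisfy (H1)--(H4) on $V^r$ with the same constants. Without further reduction the term $\Er$ vanishes, so \eqref{t1} gives $|v^r-\hat v|\le C(h+k)$ on the invariant set. The first claim follows since $v$ is $R$-Lipschitz. The second follows from \eqref{Delta} and $R\le L_g/(\lambda-L_f)$.
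\end{proof}

\section{Examples}

In the three examples $n=2$ and the norm is Euclidean.

\subsection{Example 1: The standard scheme is not of first order}\label{ex1}

The mechanism is the familiar smearing of a discontinuity by numerical diffusion, see \cite{TT}. We include the example to show that a change of scheme is necessary.

Let $r=2$, $\Om=[0,1]^2$, $\Uad=[-1,1]$ and
$$f(y,u)=-y,\qquad g(y,u)=u\sin(y_1-y_2),$$
with $\lambda$ as large as desired. The data are smooth, the optimal controls can be taken constant, and the convexity assumption of \cite[Theorem 5]{FGN} holds. All POD terms vanish, and $v(1,1)=0$.

Divide $[-1,2]^2$ into squares of side $1/N$ and cut each along its diagonal of slope $-1$. Then $k=\sqrt2/N$. Take $h=1/(2N)$ with $N\ge\lambda$. For $0\le i,j\le N$, the point $(1-h)(i,j)/N$ is the convex combination of the nodes $(i,j)/N$, $(i-1,j)/N$ and $(i,j-1)/N$ with weights $1-h(i+j)$, $hi$ and $hj$. With $\beta=1-\lambda h\in[1/2,1]$, the nodal values $w_{ij}$ of the solution of \eqref{std} therefore satisfy
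$$
\lambda w_{ij}=\beta\big[i(w_{i-1,j}-w_{ij})+j(w_{i,j-1}-w_{ij})\big]-\Big|\sin\frac{i-j}N\Big|.
$$
The bracket is the generator of two independent pure death processes. Let $NY_t$ be the difference of two independent binomial variables with parameters $N$ and $e^{-t}$. Then $|Y_t|\le1$ and
$$
-v^r_{h,k}(1,1)=\frac1\beta\int_0^\infty e^{-\lambda t/\beta}\,\E|\sin Y_t|\,dt\ge\frac12\int_0^\infty e^{-2\lambda t}\,\E|Y_t|\,dt.
$$
As $N\to\infty$, $\sqrt NY_t$ converges in law to a normal variable with variance $2e^{-t}(1-e^{-t})$. By Fatou's lemma there is $c>0$ such that, for large $N$,
$$|v(1,1)-v^r_{h,k}(1,1)|\ge c\sqrt k.$$

This contradicts \cite[Theorems 4 and 5]{FGN} and \cite[Theorem 6]{FN}. The proof of \cite[Theorem 3]{FN} treats a composition of piecewise affine functions on a mesh as piecewise affine on the same mesh, which is false in general. For this problem Theorem~\ref{main} gives an error $O(h+k)$.

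\subsection{Example 2: The tail and its square root}

Let $r=1$, $\Om=[-1,1]^2$, $f=0$ and $g=\lambda y_2$, so that $v(y)=y_2$ and $p=(0,1)$. Take the two initial states $(1,\pm\varepsilon)$ with $0<\varepsilon<1$.

The POD space of \cite{FGN} is the first axis, and the tail is $\varepsilon^2$. The Galerkin running cost vanishes, so the error of \eqref{std} at both states is exactly $\varepsilon$, for all $h$ and $k$.

We may take $\sigma=1$. The shifted trajectories are the constants $(1,\pm\varepsilon-1)$. Testing \eqref{pod} with the line spanned by $(1,-1)$ shows that their tail is at most $\varepsilon^2/2$. By Theorem~\ref{tail}, the error of the new method at both states is $O(h+k+\varepsilon^2)$.

\subsection{Example 3: A spurious optimum of the Galerkin model}

Let $\Om=[-1,1]^2$, $\Uad=[-1,1]$ and $y_0=0$. Let $V^r$ be the first axis and
$$f(y,u)=-y+u(1,1),\qquad g(y,u)=1+\cos y_1-2\cos y_2.$$
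Every trajectory from $0$ has $y_1=y_2$, so its running cost is $1-\cos y_1\ge0$. Thus $v(0)=0$ and the only optimal control is $u=0$. For this control $y=p=\xi=0$. Hence $\Er(0)=0$, and the new method has error $O(h+k)$ at $y_0$.

The Galerkin running cost is $\cos y_1-1$, and the control $u=1$ shows that $v^r(0)<0$. So the Galerkin error cannot be bounded by the projection errors of the optimal state and adjoint alone.

\section{Conclusions}

We have applied POD to the time derivatives of the state shifted by the adjoint state, and solved a dynamic programming problem for this variable in the POD space. Under (H1)--(H4), the error in the value function is equivalent, up to $O(h+k)$, to a quantity that is quadratic in the projection error. The same quantity bounds the excess cost of the computed feedback in the full system. The assumptions of \cite{FGN} on the regularity of the controls, on convexity and on the growth of the discount rate with $r$ are not needed. Neither is an invariant reduced domain, except in the Galerkin variant of Theorem~\ref{gal}.

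The method requires adjoint snapshots, and its updates are more expensive than those of the standard scheme. We have not tested it numerically. As in \cite{FGN}, the constants depend on $L_f$, which grows when the system comes from refining the discretization of a partial differential equation. The case $\lambda\le2\mu$ is not covered.

\end{document}
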